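# Estimating linear causal effects with a black-box first stage from an auxiliary dataset: exact local minimax rates

Claude

*Autonomous unpublished manuscript*

*Abstract:* Shuai, Luo, Li and He identify a causal effect from $n_1$ observations of instrument and treatment and $n_2$ separate observations of treatment and outcome. Their inference requires a nuisance estimate that converges faster than $n_1^{-1/4}$. We determine how far such a requirement can be weakened. We assume their identifying conditions, a linear effect, a first-stage error independent of the instrument, and an outcome error restricted only through conditional means. Suppose that a black-box estimate of the first stage has $L^q$ error $\delta$, where $2\le q\le\infty$. In small Wasserstein neighborhoods of any finite-variance laws of the instrument effect and the first-stage error that satisfy these conditions, the minimax risk has exact order
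$$n_1^{-1/2}+n_2^{-1/2}+\delta^{\min(q,d)}$$
whenever the exponent is finite. For laws with exponential moments, $d$ is the order beyond which their cumulants are proportional. Every value $d=2,3,\dots,\infty$ occurs. Thus the $n^{-1/4}$ rate is needed exactly when $q=2$ or $d=2$, and any prescribed polynomial rate suffices when $q=d=\infty$. We also show that a continuous treatment and an instrument known to be binary give identification without any auxiliary dataset.

*Key words and phrases:* Control function, Cumulant, Data fusion, Instrumental variable, Minimax lower bound.

## 1. Introduction

Instrumental variables remove the bias caused by unmeasured confounders, but the instrument, the treatment and the outcome are often not recorded together. Classical two-sample methods combine instrument–treatment data with instrument–outcome data (Angrist and Krueger, 1992). Shuai et al. (2026) introduced a design in which the instrument is never observed with the outcome. An auxiliary dataset is used to learn the projection of the control function on the treatment. This projection then enters an outcome regression in the primary dataset.

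Their inference assumes that the projection is estimated uniformly at a rate faster than $n^{-1/4}$. This threshold is familiar from double machine learning (Chernozhukov et al., 2018). It is demanding when the instrument has many components and the first stage is fitted by a flexible learner. We ask how accurate the first stage really has to be.

We use the structure-agnostic framework of Balakrishnan et al. (2023), in which only the size of the nuisance error is known. The closest results concern the partially linear model. There, Mackey et al. (2018) showed that non-normal treatment noise permits higher-order orthogonality. Jin et al. (2025) proved that normal noise is a minimax barrier, and obtained errors of arbitrarily high order under independent non-normal noise. They observed that high cumulants of regression residuals are insensitive to the regression error, and our upper bound builds on this observation. Further developments include Bonhomme et al. (2026), Gu et al. (2026) and Hu and Simchi-Levi (2026). Identification through higher cumulants goes back to Geary (1942) and Reiersøl (1950); see Lewbel et al. (2024) for triangular systems. These works do not give the attainable rate in the present design, where an indistinguishable alternative must reproduce both datasets.

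In this paper, we find the exact local minimax rate for a linear effect in the model of Section 2. It depends on the norm $L^q$ in which the first stage is accurate, and on an index $d$ of the *pair* of laws of the instrument effect and the first-stage error. When $\min(q,d)$ is finite and both samples have size of order $n$, root-$n$ estimation is possible if and only if the first-stage error is $O(n^{-1/\{2\min(q,d)\}})$. The main contribution is the lower bound. It holds around every identified pair of finite-variance laws, loses no logarithmic factor, and exhibits a barrier of every integer order from two upward. The theorem also covers a black-box estimate of the projection, and corrects the role given to that estimate by Shuai et al. (2026).

Section 2 gives the model. Section 3 reviews the projection approach and studies identification with an inaccurate first stage. Section 4 presents a three-step estimator, and Section 5 gives the lower bounds. Section 6 applies the results to the simulation designs of Shuai et al. (2026). Sections 7 and 8 contain an extension and a discussion. Proofs are in the Supplementary Material at the end of the paper.

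## 2. Notation and Model

Let $Z$ be an instrument, $A$ a scalar treatment and $Y$ a scalar outcome. The auxiliary dataset $\mathcal O_1$ consists of $n_1$ independent copies of $(Z,A)$. The primary dataset $\mathcal O_2$ is independent of $\mathcal O_1$ and consists of $n_2$ independent copies of $(A,Y)$ from the same population. We consider
$$Y=\alpha A+W,\qquad A=m(Z)+V,\qquad V\perp\!\!\!\perp Z,\qquad E(W\mid Z)=0. \tag{2.1}$$
We call $M=m(Z)$ the instrument effect. The variables $M$, $V$ and $W$ have mean zero and finite variance. The laws of $M$ and $V$ are denoted by $F$ and $G$.

Shuai et al. (2026) take $V=l^{\rm T}U+\varepsilon$ and $W=\beta^{\rm T}U+\eta$, where $U$ is unmeasured. They allow the outcome noise to satisfy only $E(\eta\mid Z,A,U)=0$, and our lower bounds use this freedom. We refer to their statements as they appear in the arXiv version.

For a random variable or law $X$, let $\phi_X$ be its characteristic function and put $k_X=\phi_X'/\phi_X$. For a variable $X$ defined jointly with $A$, put
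$$k_{X|A}(t)=iE(Xe^{itA})/\phi_A(t),\qquad t\in\mathcal T=\{t\in\mathbb R:\phi_A(t)\neq0\}.$$
We write $\|X\|_q$ for the $L^q$ norm. Distances between laws are 2-Wasserstein distances. The letters $c$ and $K$ denote positive constants that may change from line to line.

## 3. Identification

### 3.1 Review of the control function projection

Let $C(A)=E(V\mid A)$. Identification rests on two assumptions.

**Assumption 1.** $A$ and $C(A)$ are linearly independent.

**Assumption 2.** $E(W\mid A)=\rho\,C(A)$ for some constant $\rho$.

Assumption 1 is a condition on $(F,G)$ alone. Assumption 2 is the consequence of the condition $E(U\mid A)=vE(\varepsilon\mid A)$ that Shuai et al. (2026) use. Together they show that $\alpha$ is the coefficient of $A$ in the regression of $Y$ on $A$ and $C(A)$.

Theorem 2 of that paper states that replacing $C$ by an estimate with uniform error $o_p(n_1^{-1/4})$ does not change the limit law of this regression. The statement does not hold in this generality. Let $A$ be bounded, let $\rho\ne0$ and $n_1=n_2=n$, and take $\hat C(A)=C(A)+n^{-1/3}A$. If $(\tilde\alpha,\tilde\rho)$ are the least squares coefficients based on $C$, the coefficient of $A$ based on $\hat C$ is exactly $\tilde\alpha-n^{-1/3}\tilde\rho$. This is not root-$n$ consistent. We shall see that a slow rate can be tolerated for $m$, but not for $C$ alone.

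### 3.2 Identification using an inaccurate first stage

Independence of $M$ and $V$ gives $k_{M|A}=k_F$ and $k_{V|A}=k_G$ on $\mathcal T$. Assumption 2 therefore implies
$$k_{Y|A}=\alpha k_A+\rho k_G\quad\text{on }\mathcal T,\qquad\text{where } k_A=k_F+k_G. \tag{3.1}$$

Let $\hat m$ be a fixed approximation to $m$, and put $\Delta=m(Z)-\hat m(Z)$. The residual $\tilde V=A-\hat m(Z)=V+\Delta$ satisfies $k_{\tilde V}=k_G+k_\Delta$. When $\Delta$ is small, $k_\Delta$ is very close to a polynomial. What matters is thus whether (3.1) still determines $\alpha$ after an unknown polynomial is added.

**Definition 1.** The *order* $d$ of $(F,G)$ is the smallest positive integer such that $ak_F-bk_G$ agrees on $\mathcal T$ with a polynomial of degree at most $d-1$, for some real $(a,b)\neq(0,0)$. If there is no such integer, $d=\infty$.

Assumption 1 is equivalent to $d\ge2$, by Lemma 1 below. If $M$ and $V$ have exponential moments, $k_F$ and $k_G$ are meromorphic in a strip around the real line. In that case $d$ is the smallest positive integer for which the cumulant sequences $\{\kappa_j(M)\}_{j>d}$ and $\{\kappa_j(V)\}_{j>d}$ are linearly dependent.

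**Example 1 (Order two).** If exactly one of two nondegenerate laws $F$ and $G$ is normal, then $d=2$. Order two also occurs when neither is normal. Take $M$ to be centered exponential, and $V$ to be the sum of a centered gamma variable with the same scale and an independent normal variable.

**Example 2 (Infinite order).** Suppose that $k_F$ and $k_G$ extend meromorphically to $\mathbb C$, and that each has a pole which the other lacks. Then no nontrivial combination is a polynomial, so $d=\infty$.

**Example 3 (Every finite order).** Fix $j\ge2$. Lemma 5 below gives a characteristic function $\chi$, positive on an interval $(-T,T)$ and zero elsewhere, such that $\chi(t)\exp\{\theta(it)^j\}$ is also a characteristic function for small $\theta>0$. Take these as $\phi_G$ and $\phi_F$. Since $\chi'/\chi$ is unbounded on $(-T,T)$, the function $ak_F-bk_G$ is a polynomial only when $a=b$. Hence $d=j$.

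Fix a real number $r\ge2$ and let $p=\lceil r\rceil$. For frequencies $t_1,\dots,t_J$ and a complex function $f$, let $[f]\in\mathbb R^{2J}$ list the real and imaginary parts of $f(t_1),\dots,f(t_J)$. Define the matrix
$$H(f_1,f_2)=\big([f_1],\,[f_2],\,[i],\,[i^2t],\,\dots,\,[i^{p-1}t^{p-2}]\big),$$
and write $H^+$ for the Moore–Penrose inverse. We call frequencies in $\mathcal T$ *admissible* if $H(k_A,k_G)$ has full column rank.

**Theorem 1.** *Suppose that (2.1) and Assumption 2 hold, and let $r$ be finite with $2\le r\le d$. Admissible frequencies exist with $J=p+1$. If $M$ and $V$ have exponential moments, almost every choice of $J\geq p+1$ frequencies is admissible. For admissible frequencies, and $\|\Delta\|_r\le\delta$ with $\delta$ small,*
$$\big|e_1^{\rm T}H(k_A,k_{\tilde V})^+[k_{Y|A}]-\alpha\big|\le K\delta^r,$$
*where $e_1$ is the first unit vector.*

## 4. Estimation and Inference

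Theorem 1 suggests the following procedure.

**Step 1.** Obtain $\hat m$ by any method, from external data or from a part of the auxiliary data that is set aside and not counted in $n_1$.

**Step 2.** Form the residuals $\tilde V_j=A_j-\hat m(Z_j)$ in $\mathcal O_1$, and compute
$$\hat k_{\tilde V}(t)=i\sum_j\tilde V_je^{it\tilde V_j}\Big/\sum_je^{it\tilde V_j}.$$

**Step 3.** Compute the analogous ratios $\hat k_A$ and $\hat k_{Y|A}$ from $\mathcal O_2$, and set
$$\hat\alpha=e_1^{\rm T}H(\hat k_A,\hat k_{\tilde V})^+[\hat k_{Y|A}].$$
If a denominator vanishes, set $\hat\alpha=0$.

The procedure never estimates $C$.

**Theorem 2.** *Under the conditions of Theorem 1, use admissible frequencies. Suppose that $\hat m$ is independent of $\mathcal O_1$ and $\mathcal O_2$, that $n_2/n_1\to\gamma\in(0,\infty)$, and that $\|\Delta\|_r=o_p(n_2^{-1/(2r)})$. Then*
$$\sqrt{n_2}(\hat\alpha-\alpha)\to N(0,\ \sigma_2^2+\gamma\rho^2\sigma_1^2)$$
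*in distribution. Here, with $L=e_1^{\rm T}H(k_A,k_G)^+$,*
$$\sigma_2^2=\operatorname{var}L\big[e^{itA}\{iW-\rho k_G(t)\}/\phi_A(t)\big],\qquad
\sigma_1^2=\operatorname{var}L\big[e^{itV}\{iV-k_G(t)\}/\phi_G(t)\big].$$

The limit law is the same as when $m$ is known. The sampling error of the auxiliary dataset still contributes through $\sigma_1^2$.

**Corollary 1.** *Suppose that (2.1) and Assumption 2 hold, $d=\infty$ and $n_2/n_1\to\gamma\in(0,\infty)$. Let $Z$ have a density bounded away from zero on $[0,1]^D$, and let $m$ be Hölder continuous with exponent $s\in(0,1]$. Take $r>2D/s$ and admissible frequencies. If $\hat m$ is a regressogram on order $n_1^{1/4}$ equal cubes, fitted to $n_1$ further auxiliary observations, then the conclusion of Theorem 2 holds.*

The corollary covers every positive smoothness and every dimension. In contrast, an error of $o(n^{-1/4})$ for $m$ is unattainable over Hölder classes with $s\le D/2$ (Stone, 1982).

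## 5. Lower Bounds

We now fix a reference pair $(F,G)$, a radius $\tau>0$ and $q\in[2,\infty]$. The analyst receives the two datasets and two functions $\hat m$ and $\hat C$. Let $\mathcal P$ consist of all laws of $(Z,A,Y)$ and all such functions that meet the following conditions:

- Model (2.1) and Assumption 2 hold, with $|\alpha|\le1$ and $E(Y^2)\le1$.
- The laws of $M$ and $V$ are within distance $\tau$ of $F$ and $G$, respectively.
- $\|\hat m(Z)-m(Z)\|_q\le\delta$ and $\|\hat C(A)-C(A)\|_2\le\delta_C$.

The law of $Z$ is unknown, and $Z\in\mathbb R^2$ suffices for the lower bounds. The value $\delta_C=\infty$ means that no estimate of $C$ is supplied. Define
$$\mathcal R=\inf_{\check\alpha}\sup_{\mathcal P}E|\check\alpha-\alpha|,\qquad
\Gamma_r=n_2^{-1/2}+\min\big\{\delta_C,\ n_1^{-1/2}+\delta^r\big\}.$$
The infimum is over all estimators based on $(\mathcal O_1,\mathcal O_2,\hat m,\hat C)$. They may use $F,G,\tau,q,\delta$ and $\delta_C$.

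**Theorem 3.** *Let $(F,G)$ satisfy Assumption 1 and have order $d$.*

*(i) If $r$ is finite and $2\le r\le\min(q,d)$, then $\mathcal R\le K\Gamma_r$ for all sufficiently small $\tau$ and $\delta$.*

*(ii) If $r=\min(q,d)$ is finite, then for every $\tau>0$ we have $\mathcal R\ge c\,\Gamma_r$ for all sufficiently small $\delta$.*

*(iii) If $q=d=\infty$, then for every $\tau>0$ the conclusion of (ii) holds with some finite $r$ depending on $\tau$.*

*The constants and smallness thresholds do not depend on $n_1,n_2,\delta$ or $\delta_C$. The lower bounds remain valid under the restriction $E(W\mid Z,V)=\rho V$. If $G$ is the law of a sum of two independent identically distributed variables, they remain valid in the model*
$$V=U+\varepsilon,\qquad W=\beta U+\eta,\qquad E(\eta\mid Z,A,U)=0, \tag{5.1}$$
*with $U$ and $\varepsilon$ independent, identically distributed and jointly independent of $Z$.*

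Up to the scaling of $U$, model (5.1) is Example 3 of Shuai et al. (2026), so it satisfies their assumption in its original form.

Theorem 3 has three consequences for small $\tau$.

1. Let $n_1\asymp n_2\asymp n$, $\delta_C=\infty$ and $r=\min(q,d)<\infty$. The root-$n$ rate is attainable exactly when $\delta=O(n^{-1/(2r)})$. A mean squared error guarantee therefore always requires $\delta=O(n^{-1/4})$.
2. The error of $\hat C$ enters to the first power. Suppose that $\delta^r$ is of larger order than $n^{-1/2}$. Then no estimator can restore the root-$n$ rate by using $\hat C$, unless $\delta_C=O(n^{-1/2})$.
3. Without an external $\hat C$, the term $n_1^{-1/2}$ remains even if $m$ is known and the primary dataset is arbitrarily large.

The lower bound moves a small independent component from the first-stage error into the instrument effect. The auxiliary data cannot detect the move if the component is an irregular enough function of $Z$. The difficulty is to make it invisible in the primary data while $\alpha$ changes. The simplest case uses the normal ambiguity of Reiersøl (1950).

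**Example 4.** Let $S\sim N(0,1)$, $\Delta\sim N(0,x)$ and a centered non-normal $B$ be independent, and let $A=S+\Delta+B$. Compare
$$M=S,\quad Y=M+\eta_0\qquad\text{with}\qquad M=S+\Delta,\quad Y=M/(1+x)+\eta_1.$$
The independent normal errors $\eta_j$ are chosen so that $\operatorname{var}(Y)=2$. In both models $(S+\Delta,Y)$ is bivariate normal with variances $1+x$ and $2$ and covariance $1$, so the primary laws coincide. The causal effects are $1$ and $1/(1+x)$. Their difference has the order of $\|\Delta\|_q^2$ for every finite $q$.

For general laws, we replace $\Delta$ by two components that exchange places. They are compound Poisson variables for the bound $\delta^q$. For the bound $\delta^d$, they are bounded variables with prescribed moment differences.

## 6. Application

Table 1 evaluates the order for the six linear simulation designs of Shuai et al. (2026), after centering. For the Bernoulli, uniform and triangular laws, $k(t)$ equals $-\tfrac12\tan(t/2)$, $\cot t-1/t$ and $2(\cot t-1/t)$, respectively. Each has poles, all of them real. For a gamma law of shape $s$, we have $k(t)=-st/(1-it)$, whose only pole is $-i$. Examples 1 and 2 therefore cover all six designs.

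**Table 1.** First-stage accuracy required for root-$n$ estimation near each design.

| Setting | $F$ | $G$ | $d$ | $q=2$ | $q=4$ | $q=\infty$ |
|---|---|---|---|---|---|---|
| 1 | Bernoulli | gamma | $\infty$ | $n^{-1/4}$ | $n^{-1/8}$ | any polynomial rate |
| 3 | exponential | triangular | $\infty$ | $n^{-1/4}$ | $n^{-1/8}$ | any polynomial rate |
| 5 | uniform | gamma | $\infty$ | $n^{-1/4}$ | $n^{-1/8}$ | any polynomial rate |
| 2, 4, 6 | Bernoulli, exponential, uniform | normal | $2$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |

The table concerns an analyst who knows only the accuracy of $\hat m$, and not the linear form of $m$ used in those simulations. In the last column, the radius of the neighborhood depends on the chosen rate.

## 7. Extension

The lower bounds allow every law of $M$ near $F$. Exact prior knowledge about this law can change the problem. In particular, suppose that the instrument is known to be binary, as in the vitamin D application of Shuai et al. (2026). Then the auxiliary dataset is not needed for identification, even for polynomial effects.

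**Theorem 4.** *Replace the outcome equation in (2.1) by $Y=\boldsymbol\alpha^{\rm T}\boldsymbol g(A)+W$, where $\boldsymbol g$ is a known vector of linearly independent polynomials and $\boldsymbol g(A)$ is integrable. Suppose that $A$ has no atoms. Among models that satisfy Assumption 2 and in which $M$ takes exactly two values, the law of $(A,Y)$ determines $\boldsymbol\alpha$.*

The two values, their probabilities and the law of $V$ are all unknown here. Ebbes et al. (2005) obtained identification from a latent discrete instrument under normal errors. Theorem 4 needs no parametric error law.

## 8. Discussion

For a linear effect and a black-box first stage, Theorem 3 gives the local cost of each sample and each nuisance estimate. The rank condition of Shuai et al. (2026) is the first of a sequence of conditions $d\ge2$, $d\ge3,\dots$. Each further condition gains one power of the first-stage error, up to the limit $q$.

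Several questions remain. Our constants depend on $(F,G)$ and $\tau$, so the results do not cover weak instruments or the efficient choice of frequencies. The general lower bound uses outcome noise whose law depends on the treatment. Example 4 avoids this for a normal instrument effect and finite $q$, but we do not know whether joint independence of $(V,W)$ and $Z$ improves the rate in other cases. We also prove no lower bound for nonlinear effects, and no estimation rate under Theorem 4.

## Supplementary Material

### S1. Properties of the order

We use two classical results (Kagan et al., 1973, Chapter 1).

- *Marcinkiewicz's theorem.* A characteristic function that is the exponential of a polynomial is normal or degenerate.
- *Linnik's $\alpha$-decomposition theorem.* Suppose that a finite product of positive powers of characteristic functions agrees near zero with an entire function that has no zeros. Then each of these characteristic functions is entire and has no zeros.

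**Lemma 1.** *(i) Let $M_0+V_0$ and $M_1+V_1$ be sums of independent integrable variables, both with the law of $A$. Suppose that $k_{M_1}=ak_{M_0}+bk_{V_0}$ on $\mathcal T$. Then $E(M_1\mid M_1+V_1=u)=E(aM_0+bV_0\mid M_0+V_0=u)$ for almost every $u$ under the law of $A$.*

*(ii) Assumption 1 holds if and only if $d\ge2$.*

*(iii) If $2\le d<\infty$, then $F$ is normal, or $G$ is normal, or the relation in Definition 1 holds with $a,b>0$.*

*Proof.* (i) We have $iE\{M_je^{it(M_j+V_j)}\}=\phi_{M_j}'\phi_{V_j}$, and likewise with $M_j$ and $V_j$ interchanged. The derivative of a $C^1$ function vanishes at each of its non-isolated zeros. These transforms therefore vanish almost everywhere outside $\mathcal T$. By hypothesis, the transforms of the two conditional means agree on $\mathcal T$. They are continuous, so they agree everywhere, and Fourier uniqueness gives the claim.

(ii) Since $k_F(0)=k_G(0)=0$, the case $d=1$ means that $k_F$ and $k_G$ are linearly dependent on $\mathcal T$. By (i) with $M_1=0$, this implies that $E(M\mid A)$ and $E(V\mid A)$ are linearly dependent. The converse follows from $k_{M|A}=k_F$ and $k_{V|A}=k_G$. These two conditional means span the same space as $A$ and $C(A)$.

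(iii) Suppose that the coefficients cannot both be taken positive. After a change of signs, $a\log\phi_F+b\log\phi_G=P$ near zero, where $P$ is a polynomial and $a,b\ge0$. By symmetry assume $a>0$. By Linnik's theorem, the logarithms with positive coefficients are entire, and the identity holds on $\mathbb C$. They are nonnegative on the imaginary axis by Jensen's inequality. Hence
$$\operatorname{Re}\log\phi_F(z)\le\log\phi_F(i\operatorname{Im}z)\le P(i\operatorname{Im}z)/a.$$
The Borel–Carathéodory inequality shows that $\log\phi_F$ is a polynomial. Assumption 1 excludes a degenerate $F$, so $F$ is normal. ∎

### S2. Proofs of the upper bounds

*Proof of Theorem 1.* Since $p\le d$ and $k_A=k_F+k_G$, the $p+1$ functions defining $H(k_A,k_G)$ are linearly independent over $\mathbb R$ on $\mathcal T$. As long as the matrix has a nontrivial kernel, one more frequency can be chosen to reduce its dimension. Hence $p+1$ frequencies suffice.

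Under exponential moments, multiply the two rows belonging to $t_j$ by $|\phi_A(t_j)|^2$. The Gram determinant becomes a real-analytic function of $(t_1,\dots,t_J)$ that is not identically zero. Its zero set is null, and so is the complement of $\mathcal T$.

For the bias bound, assume $\delta>0$, the case $\delta=0$ being (3.1). Put $X=\Delta/\delta$ and $s=r-p+1\in(0,1]$. Since $E|X|^r\le1$, the derivatives of $\phi_X$ up to order $p-1$ are bounded by one, and
$$|\phi_X^{(p-1)}(u)-\phi_X^{(p-1)}(v)|\le2|u-v|^s.$$
Also $|\phi_X|\ge1/2$ on $[-1/2,1/2]$. On this interval $k_X^{(p-2)}$ is therefore Hölder continuous with exponent $s$ and a constant depending only on $r$. Taylor's formula and $k_\Delta(t)=\delta k_X(\delta t)$ give
$$k_\Delta(t)=\sum_{j=1}^{p-1}\frac{\kappa_j(\Delta)}{(j-1)!}\,i^jt^{j-1}+O(\delta^r)$$
at the chosen frequencies. Substitution into (3.1) yields
$$[k_{Y|A}]=H(k_A,k_{\tilde V})\,\vartheta+O(|\rho|\delta^r). \tag{S.1}$$
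Here $\vartheta$ is the real vector with entries $\alpha$, $\rho$ and $-\rho\kappa_j(\Delta)/(j-1)!$ for $1\le j\le p-1$. As $\delta\to0$, the matrix converges to $H(k_A,k_G)$, which has full column rank. The bound follows. ∎

*Proof of Theorem 2.* Condition on $\hat m$, and let $\delta=\|\Delta\|_r$. With $\vartheta$ as in (S.1),
$$[\hat k_{Y|A}]-H(\hat k_A,\hat k_{\tilde V})\vartheta=[\hat k_{W|A}-\rho k_G]-\rho\,[\hat k_{\tilde V}-k_{\tilde V}]+O(\delta^r),$$
where $\hat k_{W|A}=\hat k_{Y|A}-\alpha\hat k_A$. The last term is $o_p(n_2^{-1/2})$.

The first two terms are errors of ratios of sample means from independent datasets. Their influence functions are
$$e^{itA}\{iW-\rho k_G(t)\}/\phi_A(t)\qquad\text{and}\qquad e^{it\tilde V}\{i\tilde V-k_{\tilde V}(t)\}/\phi_{\tilde V}(t).$$
Because $V$ and $\Delta$ are independent, $\|\tilde Ve^{it\tilde V}-Ve^{itV}\|_2\le K\delta$. The second influence function therefore converges in $L^2$ to its value at $\Delta=0$. Finally, $e_1^{\rm T}H(\hat k_A,\hat k_{\tilde V})^+\to L$ in probability. The central limit theorem completes the proof. ∎

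*Proof of Corollary 1.* Let $N\asymp n_1^{1/4}$ be the number of cubes. With probability tending to one, each contains at least $cn_1/N$ observations. The variances of the $N$ averages of $V$ then sum to $O(N^2/n_1)$, so the largest absolute average is $O_p(n_1^{-1/4})$. The oscillation of $m$ within a cube is $O(N^{-s/D})$. Thus $\|\Delta\|_\infty=O_p(n_1^{-s/(4D)})=o_p(n_1^{-1/(2r)})$, and Theorem 2 applies. ∎

*Proof of Theorem 3(i).* Choose frequencies admissible for the reference pair, and truncate $\hat\alpha$ to $[-1,1]$. Before truncation, $\hat\alpha$ is a function of the sample means of
$$e^{it_jA},\quad Ae^{it_jA},\quad e^{it_j\tilde V},\quad \tilde Ve^{it_j\tilde V},\quad Ye^{it_jA}.$$
It is linear in the last group of means. It is smooth in the first four groups near their values at the reference pair with $\Delta=0$.

By coupling and the Cauchy–Schwarz inequality, the expectations in the first four groups are within $K(\tau+\delta)$ of those reference values, uniformly on $\mathcal P$. The expectations in the last group are bounded by one. Moreover, $\rho=E(WA)/\operatorname{var}(V)$ is uniformly bounded for small $\tau$. Hence the bias bound from (S.1) is uniform on $\mathcal P$.

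Let $\boldsymbol e$ be the vector of sampling errors of these means. If $|\boldsymbol e|\le c$, smoothness gives $|\hat\alpha-\alpha|\le K(|\boldsymbol e|+\delta^r)$. If $|\boldsymbol e|>c$, truncation gives the same inequality. Since $E|\boldsymbol e|\le K(n_1^{-1/2}+n_2^{-1/2})$, the risk is at most $K(n_1^{-1/2}+n_2^{-1/2}+\delta^r)$.

Alternatively, replace $\hat k_{\tilde V}$ by the sample version of $k_{\hat C(A)|A}$ computed from $\mathcal O_2$. Its population value is within $K\delta_C$ of $k_V$. The same argument bounds the risk by $K(n_2^{-1/2}+\delta_C)$ for small $\delta_C$, and truncation covers larger $\delta_C$. Use whichever estimator has the smaller bound. ∎

### S3. Reduction of the lower bounds to an identity

We call a law a *square* if it is the law of a sum of two independent identically distributed variables.

**Lemma 2.** *For $j=0,1$, let $F_j$ and $G_j$ be centered laws within distance $\tau$ of $F$ and $G$. Suppose that $F_0*G_0=F_1*G_1$ and*
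$$k_{F_1}-k_{F_0}=x\,k_{F_0}-y\,k_{G_0}\quad\text{wherever }\phi_{F_0}\phi_{G_0}\ne0, \tag{S.2}$$
*where $0<x\le1$ and $0\le y\le Kx$. Then any first stages with these laws can be completed by outcome equations with the following properties:*

- *The law of $(A,Y)$ is the same for $j=0,1$, and depends only on the four given laws and on $x$ and $y$.*
- *$E(W\mid Z,V)=\rho_jV$, $|\alpha_j|\le1$ and $E(Y^2)\le1$.*
- *$\alpha_0-\alpha_1=cx$ and $\|C_0(A)-C_1(A)\|_2\le Kx$.*

*If $G_0$ and $G_1$ are squares, both models can be taken of the form (5.1).*

*Proof.* Put $\mu_0=(1+x)M-yV$ and $\mu_1=M$. Equivalently, $\mu_j=a_jA+b_jV$, where
$$(a_0,b_0)=(1+x,\,-1-x-y),\qquad (a_1,b_1)=(1,-1).$$
By Lemma 1(i), $E_0(\mu_0\mid A)$ and $E_1(\mu_1\mid A)$ are the same function $\bar\mu(A)$. Let $\Pi_j(\cdot\mid A)$ be the conditional law of $\mu_j-\bar\mu(A)$ given $A$ in model $j$. It has mean zero.

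In model $j$, given all first-stage variables, draw $\eta$ from $\Pi_{1-j}(\cdot\mid A)$ and set $Y=c(\mu_j+\eta)$. In both models, the conditional law of $Y/c-\bar\mu(A)$ is $\Pi_0*\Pi_1$. The primary laws therefore coincide. We have $\alpha_j=ca_j$ and $\rho_j=cb_j$, and a small constant $c$ ensures the stated bounds. Also $C_0(A)-C_1(A)=E_0(xM-yV\mid A)$, which has norm at most $Kx$.

If $V=U+\varepsilon$ with independent identically distributed summands, use $\mu_j=a_jA+2b_jU$ instead. Since $E(2U\mid Z,V)=V$, the same argument applies. ∎

The next lemma uses a random first stage on a fine partition. This is a standard device; see, for example, Robins and Ritov (1997).

**Lemma 3.** *Let $S,B,\Delta_0,\Delta_1$ be independent and centered, with $\|\Delta_j\|_q\le\delta$. Let $F_j$ be the law of $S+\Delta_j$, and $G_j$ the law of $B+\Delta_{1-j}$. If these laws satisfy the conditions of Lemma 2 and $\delta_C\ge Kx$, then $\mathcal R\ge cx$ for all $n_1$ and $n_2$.*

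*Proof.* Let $Z=(Z_1,Z_2)$, where $Z_1$ has the law of $S$ and $Z_2$ is independent and uniform on $[0,1)$. Take $\hat m(z)=z_1$ and $\hat C=C_0$. For $\xi\in[0,1)^N$, with coordinates indexed from zero, define
$$m_{j,\xi}(z)=z_1+D_j\big\{(Nz_2+\xi_{\lfloor Nz_2\rfloor})\bmod1\big\},$$
where $D_j$ is the quantile function of $\Delta_j$.

For every $\xi$, the variable $m_{j,\xi}(Z)-\hat m(Z)$ has the law of $\Delta_j$ and is independent of $Z_1$. Take $V\sim G_j$, and take the outcome equation from Lemma 2. All these models belong to $\mathcal P$ and have the same primary law.

Now draw $\xi$ uniformly. With probability at least $1-n_1^2/N$, the auxiliary observations have distinct values of $\lfloor NZ_2\rfloor$. Given such instruments, the residuals $A-Z_1$ are independent copies of $B+\Delta_0+\Delta_1$ under either value of $j$. The total variation distance between the two mixtures is thus at most $n_1^2/N$. Every estimator has Bayes risk at least $\tfrac12|\alpha_0-\alpha_1|(1-n_1^2/N)$. Let $N\to\infty$. ∎

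### S4. Two families of laws

For a signed measure $\nu$, write $L_\nu(t)=\int(e^{itu}-1-itu)\,\nu(du)$. Lemma 4 is a version of the theorem of Lindner et al. (2018) that quasi-infinitely divisible laws are dense.

**Lemma 4.** *Every centered finite-variance law can be approximated arbitrarily well by a centered law with characteristic function $\exp L_\nu$, where $\nu$ is a finite signed measure and $\int e^{c|u|}|\nu|(du)<\infty$ for some $c>0$.*

*Proof.* First approximate by a law with finite support in a lattice $h\mathbb Z$. Its generating function $\pi(z)$ is a Laurent polynomial. Replacing it by $\pi(\theta z)/\pi(\theta)$, with a suitable real $\theta$ close to one, removes all zeros from the unit circle.

Let $k$ be the winding number of $\pi$ on that circle. Then $z^{-k}\pi(z)$ has an analytic logarithm on an annulus that vanishes at $z=1$. Its Laurent coefficients $\nu_j$ are real by conjugate symmetry. They decay geometrically and sum to zero. The characteristic function is therefore $\exp\{ikht+\sum_j\nu_j(e^{ijht}-1)\}$. Centering gives the required form, and does not increase the distance to a centered law. ∎

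Let $w(u)=\tfrac32(1+|u|)^{-4}$, a symmetric density with variance one. It satisfies
$$(1+|v|)^{-4}w(u)\le w(u-v)\le(1+|v|)^4w(u),\qquad w*w\le32w. \tag{S.3}$$
The last inequality holds because one of $|v|$ and $|u-v|$ is at least $|u|/2$.

Put $\psi(t)=\exp\{-t^2/2+\phi_w(t)-1\}$. For $a>0$, the function $\psi^a$ is the characteristic function of the density
$$f_a=e^{-a}\sum_{j\ge0}\frac{a^j}{j!}\,\varphi_a*w^{*j},$$
where $\varphi_a$ is the $N(0,a)$ density. This law has variance $2a$. By (S.3), locally uniformly in $a>0$,
$$cw\le f_a\le Kw,\qquad |f_a'|+|\partial_af_a|\le Kw. \tag{S.4}$$

We call a function $Q$ *centered Hermitian* if $Q(-t)=\overline{Q(t)}$ and $Q(0)=Q'(0)=0$.

**Lemma 5.** *Given finitely many exponents $a>0$, there are $T,\kappa>0$ and a $C^2$ function $\chi$, positive on $(-T,T)$ and zero elsewhere, with the following property. For each given $a$, and each centered Hermitian $Q$ with $\|Q\|_{C^6[-2T,2T]}\le\kappa$, the function $\chi^ae^Q$, extended by zero, is the characteristic function of a centered law with variance at most $4a$.*

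*Proof.* Let $\omega(t)=\exp\{-t^2/(1-t^2)\}$ for $|t|<1$, and $\omega(t)=0$ otherwise. Set $\chi(t)=\psi(t)\omega(t/T)$, with $T\ge2$.

The function $\omega^a$ is the Fourier transform of a real Schwartz function $s_a$ with integral one. Hence $\chi^a$ is the transform of $h_a(u)=\int f_a(u-v/T)s_a(v)\,dv$. By (S.3) and (S.4),
$$|h_a-f_a|\le KT^{-1}w\int|v|(1+|v|)^4|s_a(v)|\,dv.$$
Fix $T$ so large that $cw\le h_a\le Kw$ for each given $a$.

Let $\zeta$ be a smooth even function that equals one on $[-T,T]$ and is supported in $(-2T,2T)$. For $\kappa\le1$, six integrations by parts show that $\zeta(e^Q-1)$ is the transform of a real function $b$ with $|b(u)|\le K\kappa(1+|u|)^{-6}$.

Thus $\chi^ae^Q$ is the transform of $h_a+h_a*b$, and (S.3) gives $|h_a*b|\le K\kappa w$. For small $\kappa$, the function $h_a+h_a*b$ is positive. Its integral is one and its mean is zero. Its variance is $2a+2a/T^2-Q''(0)$, which is at most $4a$ for small $\kappa$. ∎

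### S5. Proof of Theorem 3(ii) and (iii)

For each small $\delta>0$, we first construct variables as in Lemma 3 that satisfy (S.2) with $x\asymp\delta^r$. In every construction, the error laws are squares whenever $G$ is a square. This gives the assertion about (5.1).

**Case 1: $q<\infty$, with exponent $q$.** By Lemma 4, choose $S$ within $\tau/4$ of $F$ with $\phi_S=\exp L_\nu$. Let $\nu=\nu_+-\nu_-$ be the Jordan decomposition, and let $B\sim G$. For $0<x\le1$, take centered compound Poisson variables with
$$\log\phi_{\Delta_1}=xL_{\nu_+},\qquad \log\phi_{\Delta_0}=\frac{x}{1+x}L_{\nu_-}.$$
Then
$$\log\phi_{\Delta_1}-\log\phi_{\Delta_0}=x\,(L_\nu+\log\phi_{\Delta_0})=x\log\phi_{F_0},$$
so (S.2) holds with $y=0$.

A Poisson count with mean $O(x)$ has $q$th moment $O(x)$, and the jumps have all moments. Hence $E|\Delta_j|^q\le Kx$. Take $x=c\delta^q$. For small $\delta$, all four laws lie in the required neighborhoods.

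In the remaining cases $|\Delta_j|\le\delta$, so they apply to every $q$.

**Case 2: $ak_F-bk_G=P'$ on $\mathcal T$, where $a,b>0$ and $P$ is a polynomial of degree at most $d$, with exponent $d$.** Normalize $P(0)=0$. Near zero, $P=a\log\phi_F-b\log\phi_G$, so
$$P(t)=\sum_{j=2}^dp_j(it)^j/j!$$
with real $p_j$. Put $p_0=p_1=0$. Multiplying $(a,b,P)$ by a positive constant, we may assume $\max(a,b)\le\tau^2/16$. Take $\chi$ from Lemma 5 with exponents $a/2$ and $b$.

Let $h=\delta/2\le1$, and let $X_0$ be uniform on $d+1$ equally spaced points from $-1$ to $1$. By invertibility of the Vandermonde matrix, there is a signed measure $\sigma_h$ on these points with
$$\int u^j\,\sigma_h(du)=p_jh^{d-j},\qquad 0\le j\le d.$$
Its weights are bounded uniformly in $h$. For a fixed small $\theta>0$, adding $\theta\sigma_h$ to the law of $X_0$ therefore gives the law of a centered variable $X_1$.

Let $\Delta_j$ be the sum of two independent copies of $hX_j$. Put $\ell_j=\log\phi_{\Delta_j}$ and $\lambda=2\theta h^d$. Uniformly on compact subsets of $\mathbb C$, as $h\to0$,
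$$\phi_{hX_1}-\phi_{hX_0}=\theta h^dP+O(h^{d+1}),\qquad \phi_{hX_0}\to1.$$
Consequently $\ell_j\to0$ and $(\ell_1-\ell_0)/\lambda\to P$ in the same sense. The function
$$Q=a^{-1}\big\{(\ell_1-\ell_0)/\lambda-P-a\ell_0+b\ell_1\big\}$$
is centered Hermitian. By Cauchy's estimates, it tends to zero in $C^6[-2T,2T]$.

For small $\delta$, Lemma 5 now allows us to define $S$ and $B$ by
$$\phi_S=\phi_F\,\chi^be^Q,\qquad \phi_B=\phi_G\,(\chi^{a/2})^2.$$
These laws are within $\tau/2$ of $F$ and $G$, because the added independent components have variance at most $\tau^2/4$. Wherever $\phi_{F_0}\phi_{G_0}\ne0$, the terms in $\chi'/\chi$ cancel, and
$$ak_{F_0}-bk_{G_0}=P'+aQ'+a\ell_0'-b\ell_1'=\frac{\ell_1'-\ell_0'}{\lambda}=\frac{k_{F_1}-k_{F_0}}{\lambda}.$$
This is (S.2), with $x=a\lambda\asymp\delta^d$ and $y=b\lambda$.

**Case 3: $F=N(0,\sigma^2)$, with exponent two.** Let $N=\lceil2\sigma^2/\delta^2\rceil$. Let $\Delta_1$ be $\sigma(2N)^{-1/2}$ times a sum of two independent random signs, and let $\Delta_0=0$. Let $S$ be a sum of $N$ independent copies of $\Delta_1$, and let $B\sim G$.

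Then (S.2) holds with $x=1/N\asymp\delta^2$ and $y=0$. The law of $S$ converges weakly to $F$ and has the same variance. It therefore converges in Wasserstein distance.

**Case 4: $G=N(0,\sigma^2)$, with exponent two.** We find a nearby pair to which Case 2 applies. Take $\nu$ as in Case 1, and put $\Lambda(du)=\nu(du)+(\tau^2/16)w(u)\,du$. Then $\exp L_\Lambda$ is the characteristic function of a law $F^*$ within $\tau/2$ of $F$.

We claim that $\phi_G^{1/2}\exp(\theta L_\Lambda)$ is a characteristic function for small $\theta>0$. Write $\varphi=\varphi_{\sigma^2/2}$. Up to a translation and a positive factor, the function in question is the transform of
$$\sum_{j\ge0}\frac{\theta^j}{j!}\,\varphi*\Lambda^{*j}=\varphi+\theta\,\varphi*\Lambda+O(\theta^2w).$$
The remainder bound follows from $w*|\Lambda|\le Kw$, which is a consequence of (S.3).

Since $\varphi*\nu$ decays exponentially and $\varphi*w\ge cw$, we have $\varphi*\Lambda\ge cw$ outside a fixed compact interval. The sum is therefore positive outside this interval for small $\theta$. It is positive inside the interval because $\varphi$ is bounded below there. This proves the claim.

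Let $G^*$ have characteristic function $\phi_G\exp(2\theta L_\Lambda)$. It is a square. As $\theta\to0$, it converges weakly to $G$ and its variance converges to $\sigma^2$. Fix $\theta$ so that $G^*$ is within $\tau/2$ of $G$. Since $2\theta k_{F^*}-k_{G^*}=\sigma^2t$, Case 2 applies to $(F^*,G^*)$ with radius $\tau/2$ and exponent two.

**Case 5: an arbitrary pair, with some finite exponent.** By Lemma 4, choose laws with characteristic functions $\exp L_\nu$ and $\exp L_{\nu'}$ within $\tau/4$ of $F$ and $G$. If $G$ is a square, approximate its summands, so that the second law is also a square. Put $a=\tau^2/64$, and take $\chi$ from Lemma 5 with exponents $a$ and $a/2$.

There is a centered Hermitian polynomial $P$ for which $Q=P-L_\nu+L_{\nu'}$ has $C^6[-2T,2T]$ norm at most $\kappa$. To obtain it, approximate the sixth derivative of $L_\nu-L_{\nu'}$ uniformly by a polynomial, and integrate six times with matching initial values at zero. Then replace $P(t)$ by $\{P(t)+\overline{P(-t)}\}/2$.

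The laws defined by
$$\phi_{F^*}=e^{L_\nu}\chi^ae^Q,\qquad\phi_{G^*}=e^{L_{\nu'}}\chi^a$$
are within $\tau/2$ of $F$ and $G$. They satisfy $k_{F^*}-k_{G^*}=P'$ on $(-T,T)$. Case 2 applies with radius $\tau/2$ and exponent $\max(2,\deg P)$.

**The first-stage term.** For part (ii), use Case 1 if $q\le d$. If $d<q$, Lemma 1(iii) shows that one of Cases 2–4 applies with exponent $d$. For part (iii), use Case 5. Apply the construction with $\delta$ replaced by $\min\{\delta,(c\delta_C)^{1/r}\}$. Lemma 3 gives
$$\mathcal R\ge c\min(\delta_C,\delta^r). \tag{S.5}$$

**The auxiliary sample term.** Take $\nu$ as in Case 1, and fix $a>0$ with $6a\le\tau^2/4$. For small $|x|$, let $g_x$ be the real function with Fourier transform $\psi^{a(1+x)}\exp(xL_\nu/2)$.

This function is a translate, by $O(|x|)$, of the convolution of $f_{a(1+x)}$ with the signed measure $e^{-x\nu(\mathbb R)/2}\sum_j(x\nu/2)^{*j}/j!$. That measure differs from the unit mass at zero by $O(|x|)$ in total variation weighted by $(1+|u|)^4$. By (S.3) and (S.4),
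$$|g_x-g_0|\le K|x|w,\qquad g_0\ge cw.$$
For small $|x|$, it follows that $g_x$ is a centered density with variance at most $3a$. Its Kullback–Leibler divergence from $g_0$ is at most $\int(g_x-g_0)^2/g_0\le Kx^2$.

Define laws $F^x$ and $G^x$ by
$$\phi_{F^x}=e^{L_\nu}\phi_{g_x}^2=\exp\{(1+x)(L_\nu+2a\log\psi)\},\qquad \phi_{G^x}=\phi_G\,\phi_{g_{-x}}^2.$$
They lie in the required neighborhoods, and their convolution does not depend on $x$. The pairs $(F^0,G^0)$ and $(F^x,G^x)$ satisfy (S.2) with $y=0$.

Take $Z=(M,0)$, $m(z)=\hat m(z)=z_1$ and $\hat C=C_0$, with the outcome equations of Lemma 2. The primary laws coincide. By the data processing inequality, the divergence between the auxiliary samples is at most $Kn_1x^2$. Choose $x=c\min(\delta_C,n_1^{-1/2})$. Pinsker's inequality and the two-point bound give
$$\mathcal R\ge c\min(\delta_C,n_1^{-1/2}). \tag{S.6}$$

**The primary sample term.** Fix a first stage with laws $(F,G)$, and let $\hat m=m$ and $\hat C=C$. Take $Y=\alpha A+W$ with an independent $W\sim N(0,1/2)$. Compare $\alpha=0$ with $\alpha=cn_2^{-1/2}$. The divergence between the two experiments is $c^2E(A^2)$, so $\mathcal R\ge cn_2^{-1/2}$.

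Combining this bound with (S.5) and (S.6) proves $\mathcal R\ge c\,\Gamma_r$. ∎

### S6. Proof of Theorem 4

Suppose that two models give the same law of $(A,Y)$. In model $j$,
$$E(Y\mid A)=\boldsymbol\alpha_j^{\rm T}\boldsymbol g(A)+\rho_jA-\rho_jE_j(M\mid A).$$
Hence the polynomial $\pi(u)=(\boldsymbol\alpha_0-\boldsymbol\alpha_1)^{\rm T}\boldsymbol g(u)+(\rho_0-\rho_1)u$ satisfies
$$\pi(A)=\rho_0E_0(M\mid A)-\rho_1E_1(M\mid A)\quad\text{almost surely}. \tag{S.7}$$

The right-hand side is bounded. If $A$ is unbounded, $\pi$ is therefore constant.

If $A$ is bounded, values of $A$ close enough to its upper endpoint force $M$ to take its larger value in both models. Then $\pi(A)$ is constant on an event of positive probability. Since $A$ has no atoms, $\pi$ is again constant. In either case, taking expectations in (S.7) gives $\pi\equiv0$.

It follows that $\rho_0k_{M_0}=\rho_1k_{M_1}$ near zero, and hence as meromorphic functions on $\mathbb C$. The characteristic function of a two-point law has complex zeros, all of them simple. Thus each $k_{M_j}$ has poles, all with residue one. Comparing residues gives $\rho_0=\rho_1$. Now $\pi\equiv0$ and the linear independence of $\boldsymbol g$ give $\boldsymbol\alpha_0=\boldsymbol\alpha_1$. ∎
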